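# A short proof of second-order mixed symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong duality theorem of Kailey and Gupta for non-differentiable second-order mixed symmetric programmes over cones is proved without Fritz John conditions. Once the slack of the cone constraints is taken as a variable, dual feasibility and equality of values follow from one inequality. For twice continuously differentiable functions, and under the original Hessian and sign hypotheses, the method also shows that the non-vanishing hypothesis is redundant. The third-derivative hypothesis turns out never to hold at a local optimum with a non-singular Hessian. The theorem is proved under a weaker hypothesis that can be satisfied.

**Keywords:** symmetric duality, mixed second-order duality, strong duality, slack variables, cone constraints

## INTRODUCTION

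Symmetric dual non-linear programmes were studied by Dantzig et al. [1] and, over cones, by Bazaraa and Goode [2]. Mond and Weir [3] proposed an alternative to the Wolfe type pair, and second-order duals are due to Mangasarian [4]. Gulati et al. [5] treated second-order pairs of both types over cones. Inconsistencies in some earlier second-order results were corrected by Husain and Ahmad [6].

A mixed pair has one block of Wolfe type and one of Mond-Weir type. Agarwal et al. [7] obtained duality theorems for a non-differentiable second-order mixed pair, and Kailey and Gupta [8] did so for a pair with square-root terms and cone constraints. The main result of [8] is its strong duality theorem (Theorem 3 there). Like the other proofs of second-order symmetric strong duality known to us, its proof starts from Fritz John conditions. It introduces six multipliers and eighteen relations, excludes the abnormal case, identifies the multipliers, and finishes with two case analyses of equality in the Schwarz inequality.

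In this paper we prove that theorem by differentiating the objective along three explicit feasible curves. Only calculus, the Schwarz inequality and separation of convex sets are used. We also show that hypothesis (iii) of [8, Theorem 3] is redundant, and that its hypotheses (i) and (iv) cannot hold together at a local optimum. The original theorem is therefore vacuous whenever the Wolfe block contains a $y$-variable. Our proof does not rely on this fact: it establishes a stronger statement, which an example shows to be non-vacuous.

Some ingredients are classical. Treating a gradient as an independent variable is the idea of the Legendre transformation, and non-singular Hessians play a similar part in converse duality for Wolfe's dual (see Mangasarian [9]). Our separation step, which is proved in full, is a version for closed convex cones of a theorem of Eisenberg [10]. The weak duality argument is that of [8], shortened by symmetry.

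## NOTATIONS AND PRELIMINARIES

The Euclidean norm is written $|\cdot|$. Semi-definite matrices are symmetric, and *definite* means positive or negative definite.

**Definition 1.** For a closed convex cone $C\subseteq R^n$, put $C^*=\{c: c^Tx\ge 0\text{ for all }x\in C\}$.

We use two standard facts [11, Theorem 14.1 and Corollary 11.4.2]. First, $C^{**}=C$. Second, if $Q$ and $Q'$ are disjoint non-empty closed convex sets and $Q$ is compact, then some $x$ satisfies $\max_{c\in Q}x^Tc<\inf_{c\in Q'}x^Tc$.

**Definition 2** [8]**.** Let $F(x,u;\cdot)$ be sublinear, $\rho$ a real number and $d$ a real-valued function. For a twice differentiable $\psi$, set

$$\Delta=\psi(x)-\psi(u)+\tfrac12q^T\nabla^2\psi(u)q-\rho d^2(x,u),\qquad \Phi=F\big(x,u;\nabla\psi(u)+\nabla^2\psi(u)q\big).$$

Then $\psi$ is *second-order $(F,\rho)$ convex* at $u$ if $\Delta\ge\Phi$ for all $x,q$. It is *second-order $(F,\rho)$ pseudo-convex* at $u$ if $\Phi\ge0$ implies $\Delta\ge0$ for all $x,q$. The first property implies the second.

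### Generalised Schwarz Inequality

For a positive semi-definite matrix $A$, the set $\{Aw:w^TAw\le1\}$ is the image of the closed unit ball under $A^{1/2}$. It is therefore compact and convex, and

$$\max\{x^TAw: w^TAw\le1\}=(x^TAx)^{1/2}.\tag{1}$$

## PROBLEM FORMULATION

Every vector has two blocks, as in $x=(x_1,x_2)$. The vectors $x,u,w,q$ lie in $R^{n_1}\times R^{n_2}$, and $y,v,z,p$ lie in $R^{m_1}\times R^{m_2}$. A dimension may be zero, in which case the corresponding terms and hypotheses are omitted.

The data are functions $f$ on $R^{n_1}\times R^{m_1}$ and $g$ on $R^{n_2}\times R^{m_2}$, closed convex cones $C_1,C_2,C_3,C_4$ in $R^{n_1},R^{n_2},R^{m_1},R^{m_2}$, and positive semi-definite matrices $D_j,E_j$ of orders $n_j,m_j$. Put

$$h(x,y)=f(x_1,y_1)+g(x_2,y_2),\qquad C=C_1\times C_2,\qquad K=C_3\times C_4,$$

$$D=\operatorname{diag}(D_1,D_2),\qquad W=\{w: w_j^TD_jw_j\le1,\ j=1,2\},\qquad \|x\|_D=\sum_{j=1}^2(x_j^TD_jx_j)^{1/2}.$$

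Define $E$, $Z$ and $\|y\|_E$ in the same way from $E_1,E_2$. By (1),

$$\|x\|_D=\max_{w\in W}x^TDw,\qquad \|y\|_E=\max_{z\in Z}y^TEz.\tag{2}$$

Finally, introduce the slacks

$$a=Ez-\nabla_yh(x,y)-\nabla_{yy}h(x,y)p,\qquad b=Dw+\nabla_xh(u,v)+\nabla_{xx}h(u,v)q.$$

**Primal Problem (SMP)**

$$\text{Minimise } L(x,y,z,p)=h(x,y)+\|x\|_D-y^TEz+y_1^Ta_1-\tfrac12p^T\nabla_{yy}h(x,y)p$$

subject to

$$x\in C,\qquad z\in Z,\qquad a\in K^*,\qquad y_2^Ta_2\le0.\tag{3}$$

**Dual Problem (SMD)**

$$\text{Maximise } M(u,v,w,q)=h(u,v)-\|v\|_E+u^TDw-u_1^Tb_1-\tfrac12q^T\nabla_{xx}h(u,v)q$$

subject to

$$v\in K,\qquad w\in W,\qquad b\in C^*,\qquad u_2^Tb_2\le0.\tag{4}$$

Substituting for $a$ and $b$ gives exactly the programmes of [8], where $p_1,p_2,q_1,q_2$ are called $p,r,q,s$.

The pair is symmetric in the following sense. Replace $h$ by $\tilde h(y,x)=-h(x,y)$ and interchange $(C,D)$ with $(K,E)$. At the point $(v,u,w,q)$, the new primal has slack $b$, constraints (4) and objective $-M$. Likewise, the new dual has constraints (3) and objective $-L$. We call this operation the *exchange*.

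## RESULTS AND DISCUSSION

Weak duality is needed only for the assertions of global optimality. Since convexity implies pseudo-convexity in Definition 2, the next statement covers both Theorems 1 and 2 of [8].

**Theorem 1 (Weak duality)**

Let $f,g$ be twice differentiable, let $(x,y,z,p)$ satisfy (3), and let $(u,v,w,q)$ satisfy (4). Let $F_1,F_2,G_1,G_2$ be sublinear functionals with

$$F_1(x_1,u_1;c)\ge-u_1^Tc\quad(c\in C_1^*),\qquad F_2(v_1,y_1;c)\ge-y_1^Tc\quad(c\in C_3^*),$$

$$G_1(x_2,u_2;c)\ge-u_2^Tc\quad(c\in C_2^*),\qquad G_2(v_2,y_2;c)\ge-y_2^Tc\quad(c\in C_4^*).$$

Assume the following, where $d_1,\dots,d_4$ are the respective functions $d$ of Definition 2:

*(i)* $f(\cdot,v_1)+(\cdot)^TD_1w_1$ is second-order $(F_1,\rho_1)$ convex at $u_1$, and $-f(x_1,\cdot)+(\cdot)^TE_1z_1$ is second-order $(F_2,\rho_2)$ convex at $y_1$;

*(ii)* $g(\cdot,v_2)+(\cdot)^TD_2w_2$ is second-order $(G_1,\sigma_1)$ pseudo-convex at $u_2$, and $-g(x_2,\cdot)+(\cdot)^TE_2z_2$ is second-order $(G_2,\sigma_2)$ pseudo-convex at $y_2$;

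*(iii)* $\varepsilon+\varepsilon'\ge0$, where $\varepsilon=\rho_1d_1^2(x_1,u_1)+\sigma_1d_3^2(x_2,u_2)$ and $\varepsilon'=\rho_2d_2^2(v_1,y_1)+\sigma_2d_4^2(v_2,y_2)$.

Then $L(x,y,z,p)\ge M(u,v,w,q)$.

**Proof.** By (4), $F_1(x_1,u_1;b_1)\ge-u_1^Tb_1$ and $G_1(x_2,u_2;b_2)\ge-u_2^Tb_2\ge0$. Add the inequalities given by the first halves of (i) and (ii), and use $v^TEz\le\|v\|_E$. This gives

$$S:=h(x,v)+x^TDw-v^TEz\ \ge\ M+\varepsilon.$$

The exchange gives $-S\ge-L+\varepsilon'$. Hence $L-M\ge\varepsilon+\varepsilon'\ge0$. ∎

**Theorem 2 (Strong duality)**

Let $f,g$ be twice continuously differentiable, and let $(\bar x,\bar y,\bar z,\bar p)$ be a local minimiser of SMP with slack $\bar a$. With derivatives taken at $(\bar x,\bar y)$, assume that

*(i)* $\nabla_{y_1y_1}f$ is non-singular;

*(ii)* either $\nabla_{y_2y_2}g$ is positive definite and $\bar p_2^T(\nabla_{y_2}g-E_2\bar z_2)\ge0$, or it is negative definite and $\bar p_2^T(\nabla_{y_2}g-E_2\bar z_2)\le0$;

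*(iii)* $\bar a_2\ne0$;

*(iv)* either $\bar p_1=0$, or the partial derivative of $\nabla_{y_1y_1}f$ with respect to some coordinate of $y_1$ exists and is definite.

Then $\bar p=0$, and there is $\bar w$ such that $(\bar x,\bar y,\bar w,0)$ is feasible for SMD and

$$L(\bar x,\bar y,\bar z,0)=M(\bar x,\bar y,\bar w,0).$$

If the hypotheses of Theorem 1 hold for all feasible pairs, both points are globally optimal.

This is Theorem 3 of [8] with the additional alternative $\bar p_1=0$ in (iv). The smoothness assumption loses nothing. Although [8] says only "differentiable", its conditions (34)–(37) differentiate both Hessians in $x$ and $y$. Apart from the derivative named in (iv), the proof below uses only that $h$ and $\nabla_yh$ are differentiable at $(\bar x,\bar y)$ and that the symmetric matrix $\nabla_{yy}h$ is continuous there.

**Proof.** By (i) and (ii), $H=\nabla_{yy}h$ is invertible near $(\bar x,\bar y)$. We may therefore use $(x,y,z,a)$ as variables, with $p$ determined continuously by

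$$Hp=Ez-a-\nabla_yh.\tag{5}$$

In these variables the constraints (3) do not involve $h$. Along any continuous curve that satisfies (3) and passes through $(\bar x,\bar y,\bar z,\bar a)$ at $t=0$, we have $L(t)\ge L(0)$ for small $t$. Primes denote derivatives at $t=0$, and variables not mentioned are held fixed.

*Step 1: $\bar p=0$.* The curve $a_2(t)=(1+t)\bar a_2$ is feasible for $|t|<1$, and (5) gives $Hp'=-(0,\bar a_2)$. Thus

$$0=L'=-\bar p^THp'=\bar p_2^T\bar a_2=-\bar p_2^T(\nabla_{y_2}g-E_2\bar z_2)-\bar p_2^T\nabla_{y_2y_2}g\,\bar p_2,$$

and (ii) forces $\bar p_2=0$.

For $\bar p_1$, only the second alternative of (iv) needs an argument. Let $T$ be the definite matrix in (iv), and let $e$ be the corresponding coordinate vector. As $y_1$ does not occur in (3), the curve $y(t)=\bar y+te$ is feasible for small $t$ of either sign. Along it $H'=\operatorname{diag}(T,0)$, and (5) gives $Hp'=-He-H'\bar p$. Since $\nabla_yh-E\bar z+\bar a=-H\bar p$,

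$$0=L'=-e^TH\bar p-\bar p^THp'-\tfrac12\bar p^TH'\bar p=\tfrac12\bar p_1^TT\bar p_1.$$

Hence $\bar p_1=0$.

*Step 2: one inequality.* Fix any $(x,z,a)\in C\times Z\times K^*$. For small $t\ge0$ put

$$(x(t),z(t),a(t))=(1-t)(\bar x,\bar z,\bar a)+t(x,z,a),\qquad y_2(t)=\bar y_2-t\,\frac{\bar y_2^Ta_2}{|a_2(t)|^2}\,a_2(t).$$

This curve is well defined by (iii). It is feasible because $C\times Z\times K^*$ is convex and

$$y_2(t)^Ta_2(t)=(1-t)\bar y_2^T\bar a_2\le0.$$

Since $\bar p=0$, equation (5) gives $p(t)=O(t)$, so the term $\frac12p^THp$ is $O(t^2)$. It also gives $\nabla_yh-E\bar z=-\bar a$ at $t=0$, so the motion of $y_2$ contributes $-\bar a_2^Ty_2'=\bar y_2^Ta_2$ to the rate of change of $L$. Put $\varphi(x)=x^T\nabla_xh(\bar x,\bar y)+\|x\|_D$. By the convexity of $\|\cdot\|_D$,

$$0\le L(t)-L(0)\le t\big[\varphi(x)-\varphi(\bar x)-\bar y^TE(z-\bar z)+\bar y_1^T(a_1-\bar a_1)+\bar y_2^Ta_2\big]+o(t).$$

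Therefore, for all $(x,z,a)\in C\times Z\times K^*$,

$$\varphi(x)-\bar y^TEz+\bar y^Ta\ \ge\ \varphi(\bar x)-\bar y^TE\bar z+\bar y_1^T\bar a_1.\tag{6}$$

*Step 3: the dual solution.* In (6), $x$ and $a$ may each be multiplied by arbitrarily large positive numbers. Hence $\varphi\ge0$ on $C$, and $\bar y\in K^{**}=K$.

The compact convex set $Q=\nabla_xh(\bar x,\bar y)+DW$ meets $C^*$. Otherwise, separation and (2) would give an $x$ with

$$\varphi(x)=\max_{c\in Q}x^Tc<\inf_{c\in C^*}x^Tc.$$

A linear function bounded below on a cone has infimum $0$ there. So we would have $x\in C^{**}=C$ and $\varphi(x)<0$, a contradiction.

Choose $\bar w\in W$ with $\bar b=\nabla_xh(\bar x,\bar y)+D\bar w\in C^*$. In (6) take $x=0$, $a=0$ and a $z\in Z$ with $\bar y^TEz=\|\bar y\|_E$. The result is

$$\big(\|\bar x\|_D-\bar x^TD\bar w\big)+\big(\|\bar y\|_E-\bar y^TE\bar z\big)+\bar y_1^T\bar a_1+\bar x_1^T\bar b_1+\bar x_2^T\bar b_2\le0.$$

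All five terms are non-negative, by (2) and Definition 1, so all five vanish. The vanishing of the last completes the constraints (4) for $(\bar x,\bar y,\bar w,0)$. The sum of the first four is $L(\bar x,\bar y,\bar z,0)-M(\bar x,\bar y,\bar w,0)$, so the two values agree.

Under the hypotheses of Theorem 1, this common value is a lower bound for SMP and an upper bound for SMD. Both points are then globally optimal. ∎

**Theorem 3 (Converse duality)**

Let $f,g$ be twice continuously differentiable, and let $(\bar u,\bar v,\bar w,\bar q)$ be a local maximiser of SMD with slack $\bar b$. With derivatives taken at $(\bar u,\bar v)$, assume that

*(i)* $\nabla_{x_1x_1}f$ is non-singular;

*(ii)* either $\nabla_{x_2x_2}g$ is positive definite and $\bar q_2^T(\nabla_{x_2}g+D_2\bar w_2)\ge0$, or it is negative definite and $\bar q_2^T(\nabla_{x_2}g+D_2\bar w_2)\le0$;

*(iii)* $\bar b_2\ne0$;

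*(iv)* either $\bar q_1=0$, or the partial derivative of $\nabla_{x_1x_1}f$ with respect to some coordinate of $x_1$ exists and is definite.

Then $\bar q=0$, and some point $(\bar u,\bar v,\bar z,0)$ is feasible for SMP with the same objective value. If the hypotheses of Theorem 1 hold for all feasible pairs, both points are globally optimal.

**Proof.** Apply Theorem 2 after the exchange, which swaps the two alternatives in (ii). ∎

### Remarks on the Hypotheses

All the duality theorems of [8] are now proved. The next two results are additional. In both, $f$ and $g$ are twice continuously differentiable and the numbered hypotheses are those of Theorem 2. Both carry over to Theorem 3 by the exchange.

**Proposition 1.** At a local minimiser of SMP satisfying (i), the second alternative of (iv) cannot hold.

**Proof.** Suppose it holds, with definite matrix $T$. The curve $y(t)=\bar y+te$ of Step 1 changes only the first block, so it requires only (i), and it gives $\bar p_1=0$.

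Regard $e$ as a vector in $R^{m_1}$, and write $A(t)=\nabla_{y_1y_1}f(\bar x_1,\bar y_1+te)=A(0)+tT+o(t)$. By (5),

$$A(t)p_1(t)=-\int_0^tA(s)e\,ds=-tA(t)e+\tfrac12t^2Te+o(t^2).$$

Hence

$$p_1(t)^TA(t)p_1(t)=t^2e^TA(t)e-t^3e^TTe+o(t^3)=t^2e^TA(0)e+o(t^3).$$

The remaining terms of $L$ change by

$$f(\bar x_1,\bar y_1+te)-f(\bar x_1,\bar y_1)-te^T\nabla_{y_1}f(\bar x_1,\bar y_1)=\tfrac12t^2e^TA(0)e+\tfrac16t^3e^TTe+o(t^3).$$

Thus $L(t)-L(0)=\frac16t^3e^TTe+o(t^3)$. Since $e^TTe\ne0$, this changes sign at $t=0$, contrary to local minimality. ∎

**Proposition 2.** Theorem 2 remains true without (iii).

**Proof.** Hypothesis (iii) was used only to obtain (6). Let $\bar a_2=0$. Step 2 with $y_2(t)=\bar y_2$ still proves (6) when $a_2=0$. It therefore suffices to show that $\bar y_2^Tc\ge0$ for every $c\in C_4^*$.

Suppose that $\bar y_2^Tc<0$ for some $c\in C_4^*$. Put $B=\nabla_{y_2y_2}g(\bar x_2,\bar y_2)$ and $k=\frac12B^{-1}c$. The curve

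$$a_2(t)=tc,\qquad y_2(t)=\bar y_2+t(c-k)$$

is feasible for small $t\ge0$. Since $\bar p_2=\bar a_2=0$, equation (5) gives $\nabla_{y_2}g(\bar x_2,\bar y_2)=E_2\bar z_2$ and $p_2(t)=-t(c+k)+o(t)$. Hence

$$L(t)-L(0)=\tfrac12t^2\big[(c-k)^TB(c-k)-(c+k)^TB(c+k)\big]+o(t^2)=-t^2|c|^2+o(t^2),$$

contrary to local minimality. ∎

### Special Cases

1. If $n_1=m_1=0$, the pair is of Mond-Weir type. For twice continuously differentiable $g$, the conclusions of Theorem 2 hold at every local minimiser satisfying (ii).

2. If $n_2=m_2=0$, the pair is of Wolfe type. For twice continuously differentiable $f$, they hold at every local minimiser satisfying (i) and $\bar p_1=0$.

3. Let all four dimensions be $1$, all cones be $R_+$, $D=E=0$, and $f(\xi,\eta)=g(\xi,\eta)=\xi-\eta-\frac12\eta^2$. Then $a_j=1+y_j+p_j$, and on the feasible set
$$L=x_1+x_2+\tfrac12(y_1+p_1)^2+\tfrac12(y_2+p_2)^2-y_2a_2\ge0.$$
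For every real $\tau$, the point with $p_1=\tau$, $y_1=-\tau$ and all other entries of $(x,y,z,p)$ zero is a minimiser satisfying (i)–(iii). For $\tau=0$ it also satisfies (iv), so Theorem 2 is non-vacuous with both blocks present. For $\tau>0$ we have $\bar p_1\ne0$ and $\bar y\notin K$, so (iv) cannot simply be deleted.

## CONCLUSIONS

Taking the slack as a variable removes $f$ and $g$ from the constraints of SMP. The strong duality theorem of [8] then follows from two one-variable derivatives and inequality (6), and converse duality follows by symmetry. For twice continuously differentiable functions, at a local minimiser satisfying (i) and (ii), the conclusions of Theorem 2 hold exactly when $\bar p_1=0$. Multi-objective and higher-order pairs have not been examined here.

## REFERENCES

1. G. B. Dantzig, E. Eisenberg and R. W. Cottle, "Symmetric dual nonlinear programs", *Pacific J. Math.*, **1965**, *15*, 809-812.
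2. M. S. Bazaraa and J. J. Goode, "On symmetric duality in nonlinear programming", *Oper. Res.*, **1973**, *21*, 1-9.
3. B. Mond and T. Weir, "Generalized concavity and duality", in: S. Schaible and W. T. Ziemba (Eds.), *Generalized Concavity in Optimization and Economics*, Academic Press, New York, **1981**, pp. 263-279.
4. O. L. Mangasarian, "Second- and higher-order duality in nonlinear programming", *J. Math. Anal. Appl.*, **1975**, *51*, 607-620.
5. T. R. Gulati, S. K. Gupta and I. Ahmad, "Second-order symmetric duality with cone constraints", *J. Comput. Appl. Math.*, **2008**, *220*, 347-354.
6. Z. Husain and I. Ahmad, "Note on Mond-Weir type nondifferentiable second order symmetric duality", *Optim. Lett.*, **2008**, *2*, 599-604.
7. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, "Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming", *Abstr. Appl. Anal.*, **2011**, Article ID 103597.
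8. N. Kailey and S. K. Gupta, "Non-differentiable second-order mixed symmetric duality with cone constraints", *Maejo Int. J. Sci. Technol.*, **2012**, *6*, 356-371.
9. O. L. Mangasarian, "Duality in nonlinear programming", *Quart. Appl. Math.*, **1962**, *20*, 300-302.
10. E. Eisenberg, "Supports of a convex function", *Bull. Amer. Math. Soc.*, **1962**, *68*, 192-195.
11. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, **1970**.
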